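# Object extraction in almost linear time by a birth-and-death dynamics: superposed objects at low noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the birth-and-death dynamics of Descombes, Minlos and Zhizhina on a grid of $N$ pixels, for the least-squares energy of an image made of additively superposed objects and Gaussian noise. The objects may have any fixed shape, or finitely many shapes with generic contrasts. They may overlap at any density, and the scene need only contain some randomness at every pixel. If the noise is below a constant, then with high probability the planar dynamics mixes from any start in time $\exp(C\beta\sqrt{\log N})$, at every large inverse temperature $\beta$. This exponent cannot be improved in general. For each $\varepsilon>0$, once the noise is below a level depending on $\varepsilon$, a record of the trajectory at a fixed temperature gives the exact global minimum of the energy in $O(N^{1+\varepsilon}\log N)$ operations, with high probability. For scenes with independent, identically distributed sites, this procedure attains the sharp noise thresholds for exact recovery and exact counting.

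**Key-words:** object extraction, birth-and-death dynamics, mixing time, exact recovery

## 1 Introduction

We give a complexity theorem for object extraction by births and deaths. The dynamics is that of Descombes, Minlos and Zhizhina [1]. Objects appear at a constant rate, and each disappears at a rate exponential in the energy that its removal would save. Those authors obtained the global minima of the energy in a limit where the time $t$ and the inverse temperature $\beta$ both diverge, and they left open how $t$ must depend on $\beta$. They also reported running times of minutes on millions of pixels. Minimizing energies of this type is NP-hard [2], so an explanation of such speed should use the fact that the energy comes from an image of objects.

We work with the continuous-time dynamics on a grid of $N$ sites in dimension $d\ge2$. The image is a sum of translated templates plus Gaussian noise of variance $s^2$, and the energy is the squared residual. There is either one arbitrary template or finitely many templates with generic contrasts. The scene is random, and no site is predictable from the others with probability close to one. No separation or sparsity is assumed. We prove that, with probability tending to one as $N\to\infty$:

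1) if $s$ is below a constant, the mixing time is at most $\exp(C\beta(\log N)^{1-1/d})$ for every $\beta$ above a constant, and in the plane this exponent is attained by some template;

2) for every $\varepsilon>0$, if $s$ is below a constant depending on $\varepsilon$, the exact global minimum is obtained from a trajectory of duration about $N^\varepsilon$ at a fixed temperature, by keeping the best version of each cluster;

3) the result is the true scene, or has the true number of objects, as soon as $s^2$ is smaller by a fixed factor than a threshold $\Delta^2/(8\log N)$, where $\Delta$ depends on the task. For i.i.d. scenes in which every symbol can occur, no estimator succeeds when $s^2$ is larger by a fixed factor.

For identical flat objects, the counting threshold is set by a single isolated object, however crowded the scene is.

There are two difficulties. First, convolution with a template need not have a stable inverse, so a long chain of wrong objects may reproduce the image except at its ends. We show that such patterns are rare because their few visible defects determine them. Second, the process starts far from equilibrium. We prove an entropy inequality whose hypothesis is that most blocks can be repaired locally.

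Earlier guarantees for annealing [3, 4, 5] hold for every energy. The general bound on the mixing time on a grid is $\exp(C\beta N^{1-1/d})$, see [6]. The scale $(\log N)^{1-1/d}$ is known from disordered magnets [7], where one assumes independent couplings and a mixing condition under all boundary conditions. The low-temperature single-site chain of [8] is restricted to a neighbourhood of a known ground state. On the statistical side, [9] detects objects by percolation, [10] recovers well-separated sources, and [11] obtains asymptotically optimal average errors by local algorithms with side information. We know of no earlier almost linear bound for exact extraction with arbitrary overlapping templates.

Several of our tools are borrowed. The role of a minimum distance goes back to Forney [12]. Exchanging a disagreement cluster is due to van den Berg [13], and we combine it with canonical paths [14, 6]. Bounding entropy through squared distances of conditional laws appears in [15]. The record step is a form of partial transcription [16], close in spirit to multiple birth and cut [17]. We also use the isolation argument of [18].

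## 2 Description of the model

### 2.1 Configuration space

Let $V=\{1,\dots,n\}^d$ with $d,n\ge2$, and put $N=n^d$ and $\ell=\lceil\log N\rceil$. A configuration is an element $\sigma$ of $S^V$, where $S=\{0,1,\dots,M\}$. The site $x$ is empty if $\sigma_x=0$, and otherwise carries an object of type $\sigma_x$. As in the applications of [1], the hard core is one pixel. The number of objects is $|\sigma|$.

We write $\sigma^{x,a}$ for $\sigma$ with the symbol $a$ placed at $x$, and $\tau_A\sigma$ for the configuration equal to $\tau$ on $A$ and to $\sigma$ elsewhere. Let $D(\sigma,\tau)=\{x:\sigma_x\ne\tau_x\}$.

Distances are in the supremum norm. Fix an integer $R\ge1$ and call two sites *adjacent* if their distance is at most $R$. Connected sets and components refer to this relation. We write $\operatorname{cut}(A,A')$ for the number of adjacent pairs in $A\times A'$, and $\bar A=A+\{0,\dots,R\}^d$. A connected set of $j$ sites has a closed tour of at most $2j$ steps, so at most $C^j$ such sets contain a given site.

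### 2.2 Images

The templates $\varphi_1,\dots,\varphi_M$ are real functions supported in $\{0,\dots,R\}^d$, and $\varphi_0=0$. The scene is a random configuration $\sigma^*$, and we observe on $\bar V$

$$Y=F(\sigma^*)+sW,\qquad F(\sigma)=\sum_{x\in V}\varphi_{\sigma_x}(\cdot-x).$$

The variables $W_y$ are independent standard Gaussians, independent of $\sigma^*$. We make two assumptions.

**(A)** The functions $\varphi_a(\cdot-x)$, for $1\le a\le M$ and $x\in\mathbb Z^d$, are linearly independent over the integers.

**(B)** For some $p>0$, $\ \mathbb P(\sigma^*_x=a\mid\sigma^*_y,\ y\ne x)\le1-p$ for all $x\in V$ and $a\in S$.

Every single nonzero template satisfies (A), since Laurent polynomials have no zero divisors. For arbitrary nonzero $\psi_a$, the templates $c_a\psi_a$ satisfy (A) for almost every $(c_a)$, since each integer relation confines $(c_a)$ to a proper subspace.

Some condition of this kind is needed for recovery. Copies of $1_B$ placed at the points of $B'$ give the same image as copies of $1_{B'}$ placed at the points of $B$.

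Assumption (B) holds for nondegenerate i.i.d. scenes and for Gibbs scenes with bounded local energies. It also holds for any fixed scene in which each site is independently resampled, uniformly in $S$, with probability $2p$.

The functions $g=F(\sigma)-F(\tau)$ take values in a fixed finite set. Let $\kappa>0$ be the least nonzero modulus of these values, and let $k(g)$ be the size of the support of $g$. By (A),

$$g\ \text{determines }D(\sigma,\tau)\text{ and the restrictions of }\sigma\text{ and }\tau\text{ to it}.\tag{1}$$

Indeed, $g$ determines all the coefficients $1\{\sigma_x=a\}-1\{\tau_x=a\}$.

Unless stated otherwise, $C$ and $c$ denote positive constants which do not depend on $N$, $s$ or $\beta$.

### 2.3 Energy function

We take

$$H(\sigma)=\tfrac12\|Y-F(\sigma)\|^2=\text{const}+\sum_xH_x(\sigma_x)+\sum_{\{x,y\}}H_{xy}(\sigma_x,\sigma_y),\tag{2}$$

where $H_{xy}(a,a')=\langle\varphi_a(\cdot-x),\varphi_{a'}(\cdot-y)\rangle$. For discs this is a data term plus a penalty equal to the overlap area.

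By a *pair energy* we mean any function of the form on the right of (2) in which $|H_{xy}|\le J$ and $H_{xy}=0$ for nonadjacent sites. For such an energy put $b=\max_{\sigma,x,a}|H(\sigma^{x,a})-H(\sigma)|$. For $A\subset D=D(\sigma,\tau)$, comparing terms gives

$$|H(\tau_A\sigma)+H(\sigma_A\tau)-H(\sigma)-H(\tau)|\le4J\operatorname{cut}(A,D\setminus A).\tag{3}$$

In particular, changes made on mutually nonadjacent sets contribute additively to the energy.

The Gibbs measure with activity $z>0$ is $\mu_\beta(\sigma)\propto z^{|\sigma|}e^{-\beta H(\sigma)}$.

## 3 The energy landscape of a typical image

Partition $V$ by a grid of cubes of side $r\ge R$. We call the pieces *blocks* and index them by points of $\mathbb Z^d$. Blocks are neighbours if their indices are at distance one. At most $9^{dj}$ connected families of $j$ blocks contain a given block.

Let $Q_i$ be the union of block $i$ and its neighbours, and let $\mathcal A^+$ be the family $\mathcal A$ together with its neighbours. A family is *separated* if its indices are at mutual distance at least $4$. The sets $Q_i$ are then mutually nonadjacent. Any family of $j$ blocks has a separated subfamily of at least $j/4^d$ blocks.

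An *error* of $\sigma$ is a site of $D(\sigma,\sigma^*)$. Given $\alpha>0$, call block $i$ *reliable* if every $\sigma$ with an error in that block has a set $P\subset Q_i$ of errors such that

$$H(\sigma^*_P\sigma)\le H(\sigma)-\alpha.\tag{4}$$

We call this change a *repair*.

Put $\theta=3^{-d}/4$. A pair energy is *regular*, with parameters $(r,\alpha,B)$ and reference configuration $\sigma^*$, if

- $b\le B\sqrt\ell$;
- for every connected family $\mathcal A$ of at least $\ell$ blocks, $\mathcal A^+$ contains at most $\theta|\mathcal A|$ unreliable blocks.

We write $L=r^d\ell$. A connected set of more than $L$ sites meets a connected family of more than $\ell$ blocks.

**Theorem 1.** *Assume (A) and (B). There are $s_0>0$ and $r,\alpha,B,C$, depending only on $d$, $p$ and the templates, such that for $s\le s_0$ the following holds with probability at least $1-2/N$. The energy (2) is regular, and*

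$$\sum_{y\in\bar K}W_y^2\le C(|K|+\ell)\quad\text{for every connected }K\subset V.\tag{5}$$

**Proof.** Call block $i$ *suspect* if one of the following occurs:

(a) $s|W_y|>\kappa/8$ for some $y\in\bar Q_i$;

(b) some $\tau$ with $D(\tau,\sigma^*)\subset Q_i$ has $|D(\tau,\sigma^*)|>\sqrt r\;k(F(\tau)-F(\sigma^*))$.

Event (b) depends only on the scene in $Q_i$. There are at most $(Cr^d)^k$ possible functions $g=F(\tau)-F(\sigma^*)$ with $k(g)=k\ge1$. By (1), each function that can witness (b) prescribes $\sigma^*$ on more than $k\sqrt r$ sites. By (B), the probability of (b), given the scene outside $Q_i$, is therefore at most

$$\sum_{k\ge1}\big(Cr^d(1-p)^{\sqrt r}\big)^k.$$

Fix a small $q>0$. Taking $r$ large and then $s_0\le1$ small, we find that all blocks of a separated family $I$ are suspect with probability at most $q^{|I|}$.

We next show that, for large $r$, a block which is not suspect is reliable. Let $x$ be an error of $\sigma$ in that block. Let $D=D(\sigma,\sigma^*)$, and let $n_j$ count the sites of $D$ within distance $jR$ of $x$. Since $n_0=1$ and $n_{\lfloor r/R\rfloor}\le(2r+1)^d$, some $j<\lfloor r/R\rfloor$ satisfies
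$$n_{j+1}\le(1+Cr^{-1}\log r)\,n_j.$$
Let $P$ be the set counted by $n_j$. Then $\operatorname{cut}(P,D\setminus P)\le C|P|r^{-1}\log r$.

Put $g=F(\sigma_P\sigma^*)-F(\sigma^*)$. As (a) fails, $s|\langle W,g\rangle|\le\|g\|^2/8$. As (b) fails, $|P|\le\sqrt r\,k(g)$. Hence (3) gives

$$H(\sigma)-H(\sigma^*_P\sigma)\ge\tfrac12\|g\|^2-s\langle W,g\rangle-C|P|\frac{\log r}r\ge k(g)\Big(\frac{3\kappa^2}8-\frac{C\log r}{\sqrt r}\Big).$$

For large $r$ this is at least $\alpha=\kappa^2/4$.

The second regularity condition therefore fails with probability at most

$$\sum_{j\ge\ell}N\,9^{dj}\,2^{3^dj}\,q^{\theta j/4^d},$$

which is at most $1/N$ if $q$ is small enough in terms of $d$.

Finally, $\mathbb Ee^{W_y^2/4}=\sqrt2$. Markov's inequality and a union bound over connected sets give (5) with probability at least $1-1/N$. Applying (5) to single sites gives $\max_y|W_y|\le C\sqrt\ell$, and so $b\le B\sqrt\ell$. ∎

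## 4 Relaxation of the continuous-time dynamics

On our configuration space, the generator of [1] reads

$$\mathcal L_\beta f(\sigma)=\sum_{x:\,\sigma_x\ne0}e^{\beta(H(\sigma)-H(\sigma^{x,0}))}\big(f(\sigma^{x,0})-f(\sigma)\big)+z\sum_{x:\,\sigma_x=0}\ \sum_{a=1}^M\big(f(\sigma^{x,a})-f(\sigma)\big).$$

The process is reversible for $\mu_\beta$. Let $t_{\rm mix}$ be the first time at which its law is within $1/4$ of $\mu_\beta$ in total variation, for every initial configuration. At time $t$ this distance is at most $2^{-\lfloor t/t_{\rm mix}\rfloor}$, see [19].

**Theorem 2.** *Let $H$ be a regular pair energy. There are $\beta_0$, $C$ and $N_0$, depending only on $d,M,R,J,z,r,\alpha,B$, such that for $N\ge N_0$ and all $\beta\ge\beta_0$,*

$$t_{\rm mix}\le\exp\big(C\beta(\log N)^{1-1/d}\big).\tag{6}$$

The proof is in Appendix A. The theorem is deterministic, so it also applies to the pixel energy of [1] whenever that energy is regular.

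**Corollary.** *Assume (A), (B), $s\le s_0$ and $N\ge N_0$. With probability at least $1-2/N$, the bound (6) holds for the energy (2) simultaneously for all $\beta\ge\beta_0$.*

For these images we obtain a relation between $t$ and $\beta$ of the kind sought in [1]. If $\beta\to\infty$ and $\log t\ge2C\beta(\log N)^{1-1/d}$, the law at time $t$ concentrates on the global minima.

For an i.i.d. scene in which each type has odds $z$ against the empty site, $\mu_{1/s^2}$ is the posterior distribution. At any sufficiently small fixed $s>0$, it is thus sampled in time $N^{o(1)}$.

The next result shows that the exponent in (6) is optimal in the plane.

**Theorem 3.** *Let $d=2$, $M=z=1$ and $\varphi_1=3\cdot1_{\{0\}}-1_{\{e_1\}}-2\cdot1_{\{e_2\}}$, and fix $s>0$. There are $c,C>0$, depending on $s$, such that for any scene, with probability tending to one,*
$$t_{\rm mix}\ge\exp\big(c\beta\sqrt{\log N}\big)\quad\text{for all }\beta\ge C\sqrt{\log N}.$$

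The proof is in Appendix B.

## 5 Record process

At a fixed temperature, a sample contains thermal errors. We remove them by combining samples.

Given $\rho$ and $\sigma$, define $\rho\diamond\sigma$ as follows. On each component $A$ of $D(\rho,\sigma)$, replace $\rho$ by $\sigma$ if $H(\sigma_A\rho)<H(\rho)$. By additivity, $\rho\diamond\sigma$ has the least energy among all replacements on unions of components. It is computed in $O(N)$ operations.

Write $X(\sigma)=H(\sigma)-\min H$. In Sections 5 and 6 we take $z=1$.

**Theorem 4.** *Assume (A) and (B). For every $\varepsilon>0$ there are $s_1\in(0,s_0]$ and $\beta_1$ such that the following holds on the event of Theorem 1. If $s\le s_1$ and $\beta\ge\beta_1$, then every $\rho$ satisfies*

$$\sum_\sigma\mu_\beta(\sigma)\,X(\rho\diamond\sigma)\le\big(1-\tfrac16N^{-\varepsilon}\big)X(\rho).$$

The proof is in Appendix C.

Let $\sigma(t)$ be the birth-and-death process, from any initial configuration. Put $u=\lceil N^{\varepsilon/2}\rceil$ and define the *record process* by

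$$\rho_0=\sigma(0),\qquad\rho_j=\rho_{j-1}\diamond\sigma(ju).$$

**Main theorem.** *Assume (A) and (B). For every $\varepsilon>0$ there are $s_\varepsilon>0$ and $\beta_\varepsilon$, independent of $N$, with the following property. For fixed $\beta\ge\beta_\varepsilon$, and uniformly in $0\le s\le s_\varepsilon$, the probability that $\rho_u$ is the unique global minimizer of (2) tends to one as $N\to\infty$. Computing $\rho_u$ takes $O(N^{1+\varepsilon}\log N)$ arithmetic operations in expectation.*

**Proof.** Take $s_\varepsilon$ and $\beta_\varepsilon\ge\beta_0$ from Theorem 4 applied with $\varepsilon/4$, and fix an image in the event of Theorem 1. Theorem 2 gives $t_{\rm mix}=N^{o(1)}$. The $u$ samples can therefore be coupled with independent samples of $\mu_\beta$, with failure probability $o(1)$. For independent samples, Theorem 4 and $X(\rho_0)\le bN$ give

$$\mathbb EX(\rho_u)\le bN\exp(-N^{\varepsilon/4}/6).$$

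Thus $X(\rho_u)\le N^{-3}$ with probability tending to one. It remains to show that, with high probability, only one configuration satisfies this inequality.

If $s\le1/N$, then (5) gives $s|W_y|\le\kappa/8$ at every pixel for large $N$. Hence $H(\sigma)-H(\sigma^*)\ge3\kappa^2/8$ for all $\sigma\ne\sigma^*$.

Suppose $s>1/N$. For a pixel $y$ and a possible value $v$, let $h_{y,v}$ be the least energy subject to $F(\sigma)(y)=v$. Condition on the scene and on the noise away from $y$. For $v\ne v'$, the difference $h_{y,v}-h_{y,v'}$ is affine in $W_y$, with slope of modulus at least $\kappa s$. Its modulus is at most $N^{-3}$ with probability $O(N^{-2})$. Distinct configurations have distinct images by (1), so a union bound over $y,v,v'$ proves uniqueness.

For the cost, the total birth rate is at most $MN$, and the deaths outnumber the births by at most $N$. There are thus $O(Nu^2)$ transitions in expectation. Each changes a bounded number of rates and costs $O(\log N)$ operations with a priority queue. The record steps cost $O(Nu)$ in total. ∎

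**Remark.** If $s\to0$ as $N\to\infty$, however slowly, then every $\varepsilon>0$ is admissible. The next section shows that exact recovery and exact counting of i.i.d. scenes both require $s\to0$.

## 6 Application to object detection and counting

### 6.1 Model

We consider two targets: the scene, $T(\sigma)=\sigma$, and the number of objects, $T(\sigma)=|\sigma|$. Put

$$\Delta_T=\min\{\|F(\sigma)-F(\tau)\|:\ T(\sigma)\ne T(\tau)\},$$

where $\sigma$ and $\tau$ range over finite configurations on $\mathbb Z^d$. The minimum is attained because image differences take finitely many values. It is positive by (A).

### 6.2 Algorithm

- **Initialization:** compute the data terms $H_x$ and choose any configuration.
- **Birth and death:** run the process for time $u$ at the fixed inverse temperature $\beta_\varepsilon$.
- **Record step:** replace $\rho$ by $\rho\diamond\sigma$, leaving the current state $\sigma$ unchanged.
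- **Output:** after $u$ rounds, return $T(\rho)$.

### 6.3 Results

**Theorem 5.** *Assume (A), and fix $\varepsilon>0$ and $0<\eta<1$.*

*1) If (B) holds and $s^2\le(1-\eta)\Delta_T^2/(8\log N)$, the algorithm returns $T(\sigma^*)$ with probability tending to one.*

*2) Suppose that the sites of the scene are i.i.d., with a fixed law giving positive mass to every symbol. If $s^2\ge(1+\eta)\Delta_T^2/(8\log N)$, every estimator of $T(\sigma^*)$ is wrong with probability tending to one.*

**Proof.** 1) By the Main theorem it suffices to consider the minimizer $\hat\sigma$, on the event of Theorem 1. The case $s=0$ is immediate. The minimizer has no error in a reliable block, so each component of its error set has at most $L$ sites.

If $T(\hat\sigma)\ne T(\sigma^*)$, some component $A$ has $T(\hat\sigma_A\sigma^*)\ne T(\sigma^*)$. The function $g=F(\hat\sigma_A\sigma^*)-F(\sigma^*)$ then satisfies

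$$\|g\|^2\ge\max\big(\Delta_T^2,\kappa^2k(g)\big),\qquad s\langle W,g\rangle\ge\tfrac12\|g\|^2,$$

the second inequality by minimality and additivity. The support of $g$ has diameter at most $C\ell$, so there are at most $N(C\ell)^{dk}$ candidates with $k(g)=k$. For each candidate,
$$\|g\|^2\ge(1-\eta/2)\Delta_T^2+\eta\kappa^2k/2.$$
The second inequality therefore has probability at most $e^{-\|g\|^2/(8s^2)}\le N^{-1-ck}$. The sum over all candidates tends to zero.

2) An estimator can add noise, so we may assume equality in the condition on $s$. Take $\sigma,\tau$ attaining $\Delta_T$. Place at least $cN$ translates $D_j$ of $D(\sigma,\tau)$ in $V$, with the sets $\bar D_j$ disjoint. Call $D_j$ *open* if the scene there is one of the two translated patterns. Reveal which translates are open, and reveal the scene outside the open translates.

Given this information and $Y$, the choices in the open translates are independent. Put $v=\Delta_T^2/s^2$. Given the true choice, each posterior log-odds is Gaussian, with variance $v$ and mean $\pm v/2+O(1)$. So each translate, independently, is open and has log-odds in $[-1,1]$ with probability at least

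$$cv^{-1/2}e^{-v/8}=N^{-1/(1+\eta)+o(1)}.$$

The number of such translates tends to infinity in probability. The largest posterior probability of a scene therefore tends to zero. The count is a nonconstant affine function of a sum of independent Bernoulli variables whose variance diverges. Its largest posterior atom also tends to zero, by the central limit theorem. ∎

**Corollary.** *For a single template $1_B$ of any shape, the threshold for exact counting in Theorem 5 is $s^2=|B|/(8\log N)$, at every density.*

Indeed, $g=F(\sigma)-F(\tau)$ is integer valued. If the counts differ, then $\|g\|^2\ge|\sum_yg(y)|\ge|B|$. Adding one object gives equality.

## 7 Conclusion

For additively superposed objects in a random scene at low noise, the birth-and-death dynamics relaxes in time $N^{o(1)}$ at any sufficiently low fixed temperature. Together with a record step, it finds the exact minimum of the energy at almost linear cost. It attains the statistical limits of recovery and counting without any cooling.

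The constants depend on the templates, and we have not tried to make them practical. We have not treated intermediate noise levels, opaque objects, continuous positions, or the time discretization of [1]. For other pair energies, Theorem 2 reduces fast mixing to an estimate on unreliable blocks.

## Appendix A. Proof of theorem 2.

Write $\mu=\mu_\beta$ and assume $\beta\ge1$. Put

$$\bar z=\max(z,z^{-1}),\qquad\lambda=(\bar z|S|)^{(3r)^d}e^{-\alpha\beta},\qquad m=\lceil\theta\ell/4^d\rceil.$$

We take $\beta$ large enough that $\lambda\le1$. The letter $\mathsf K$ denotes any factor of the form $\exp(C\beta\ell^{1-1/d})$. Powers of $\ell$ and factors $e^{C\beta b}$ can be absorbed into it.

Let $\nu=f\mu$ be a probability measure, $h=\sqrt f$ and $\operatorname{Ent}(\nu)=\mu(f\log f)$. Define

$$\mathcal E(h)=z\sum_\sigma\mu(\sigma)\sum_{x:\,\sigma_x=0}\sum_{a=1}^M\big(h(\sigma^{x,a})-h(\sigma)\big)^2,$$

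$$\Gamma_x(\sigma)=\sum_{|y-x|\le3RL}\ \sum_{a\in S}\big(h(\sigma^{y,a})-h(\sigma)\big)^2.$$

Here $\mathcal E$ is the Dirichlet form. Any single-site change can pass through the empty state, and $\mu(\sigma)\le\bar ze^{\beta b}\mu(\sigma^{y,0})$. Hence

$$\sum_x\mu(\Gamma_x)\le\mathsf K\,\mathcal E(h).\tag{7}$$

### Reduction to disagreement clusters

We first recall a standard separator estimate.

**Lemma 1.** *Every set $A$ of $j$ sites has an ordering in which each initial segment $A'$ satisfies $\operatorname{cut}(A',A\setminus A')\le Cj^{1-1/d}$.*

**Proof.** We may assume $j\ge2^{d+1}$. For each coordinate $i$, let $a_i$ be the least integer such that at least $j/(4d)$ points have $x_i\le a_i$. Let $a_i'$ be the greatest integer such that at least $j/(4d)$ points have $x_i\ge a_i'$.

The box $\prod_i[a_i,a_i']$ contains at least $j/2$ points, so $a_i'-a_i\ge cj^{1/d}$ for some $i$. Each integer $t\in[a_i,a_i')$ splits $A$ into the parts $x_i\le t$ and $x_i>t$, both of size at most $(1-\frac1{4d})j$. An adjacent pair is separated by at most $R$ values of $t$. Some split therefore cuts at most $Cj^{1-1/d}$ pairs. Order its two parts recursively, one after the other, and sum the geometric series. ∎

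Order $V$ lexicographically. For $x\in V$, draw $\sigma$ from $\nu$ and then $\tau$ from $\mu(\cdot\mid\sigma_{<x})$. Let $\mathcal C_x$ be the component of $x$ in $D(\sigma,\tau)$, taken empty if $\sigma_x=\tau_x$. Let $q_x$ be the probability that $|\mathcal C_x|>L$.

**Lemma 2.** $\ \operatorname{Ent}(\nu)\le\mathsf K\,\mathcal E(h)+Ce^{\beta b}\sum_xq_x$.

**Proof.** Fix $x$ and a past $\xi=\sigma_{<x}$ with $\nu(\xi)>0$. Let $\mu^\xi,\nu^\xi$ be the conditional measures, and put

$$\bar f=\mu^\xi(f),\qquad d_a=\nu^\xi(\sigma_x=a)-\mu^\xi(\sigma_x=a).$$

Each symbol has $\mu^\xi$-probability at least $ce^{-\beta b}$ at $x$. Relative entropy is bounded by the $\chi^2$ divergence, so the chain rule gives

$$\operatorname{Ent}(\nu)\le Ce^{\beta b}\sum_x\sum_\xi\nu(\xi)\sum_ad_a^2.\tag{8}$$

Let $E$ denote expectation for two independent samples $\sigma,\tau$ of $\mu^\xi$. With $\chi=1\{\sigma_x=a\}-1\{\tau_x=a\}$, we have $\bar fd_a=E[f(\sigma)\chi]$.

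Exchange the two samples on $\mathcal C_x$, and call the new first sample $\tilde\sigma$. By (3) this is a measure-preserving involution. It reverses the sign of $\chi$ and preserves the event $G=\{|\mathcal C_x|\le L\}$. Thus, by Cauchy–Schwarz,

$$E[f(\sigma)\chi1_G]^2=\tfrac14E\big[(f(\sigma)-f(\tilde\sigma))\chi1_G\big]^2\le\bar f\,E\big[(h(\sigma)-h(\tilde\sigma))^21_G\big].$$

Since $E[f(\sigma)1_{G^c}]\le\bar f$, it follows that

$$\bar fd_a^2\le2E\big[(h(\sigma)-h(\tilde\sigma))^21_G\big]+2E[f(\sigma)1_{G^c}].\tag{9}$$

Fix an ordering from Lemma 1 for every set. On $G$, perform the exchange one site at a time, in the ordering of $\mathcal C_x$. Partial exchanges leave $\mathcal C_x$ unchanged. The map from the initial pair to the pair after $j$ exchanges is therefore injective, and by (3) it changes the probability by a factor at most $\mathsf K$. There are at most $L$ exchanges, all within distance $RL$ of $x$. By Cauchy–Schwarz along this path, the first expectation in (9) is at most $L^2\mathsf K\mu^\xi(\Gamma_x)$.

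Now use $\nu(\xi)=\bar f\mu(\xi)$. The $\mu$-average over $\xi$ of the second expectation in (9) is $q_x$. Inserting (9) into (8) and applying (7) proves the lemma. ∎

### Estimation of large clusters

Suppose that $\sigma$ has errors in all blocks of a separated reliable family $I$. Choose a repair in each block by a fixed rule, and let $\sigma^I$ be the result. The energy drops by at least $\alpha|I|$, and only sites of $\bigcup_{i\in I}Q_i$ change. Counting the possible contents of these sets gives

$$\sum_{\sigma:\ \sigma^I=\zeta}\mu(\sigma)\le\lambda^{|I|}\mu(\zeta)\quad\text{for every }\zeta.\tag{10}$$

Call $\sigma$ *dirty at $x$* if there is a connected family $\mathcal A$ of $\ell$ blocks, containing the block of $x$, such that $\sigma$ has errors in more than $\theta\ell$ reliable blocks of $\mathcal A^+$.

**Lemma 3.** $\ q_x\le\nu(\text{dirty at }x)+9^{d\ell}\lambda^m$.

**Proof.** Fix $\sigma$ which is not dirty at $x$. If $|\mathcal C_x|>L$, then $\tau$ differs from $\sigma$ in every block of some connected family $\mathcal A$ of $\ell$ blocks containing the block of $x$.

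Fix such a family. At most $2\theta\ell$ blocks of $\mathcal A^+$ are unreliable or contain an error of $\sigma$. As $2\theta3^d=1/2$, at least $\ell/2$ blocks $i\in\mathcal A$ are reliable and have no error of $\sigma$ in $Q_i$. Choose among them a separated family $I$ of size $m$, depending only on $\sigma$ and $\mathcal A$.

The configuration $\tau$ must have an error in every block of $I$. Its repairs preserve the condition $\tau_{<x}=\sigma_{<x}$, because they change only errors, and $\sigma$ has none in these sets $Q_i$. By (10), the conditional probability of this event is at most $\lambda^m$. Summing over $\mathcal A$ proves the lemma. ∎

**Lemma 4.** *There is $C_0=C_0(d)$ such that, if $C_0\lambda\le1$,*

$$\nu(\text{dirty at }x)\le\mathsf K\mu(\Gamma_x)+2(2\ell+1)^d(C_0\lambda)^m.$$

**Proof.** For each dirty $\sigma$, choose a witnessing family $\mathcal A$, and choose $m$ separated reliable blocks of $\mathcal A^+$ containing errors. The family $\mathcal A^+$ has a closed tour of length at most $2\cdot3^d\ell\le C_1m$, where $C_1=C_1(d)$ is an integer.

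Mark one visit to each chosen block. This gives $m$ cyclic gaps, with mean at most $C_1$. Start at a marked visit where the partial sum of the centred gaps is maximal. Then, for every $j$, the first $j$ gaps total at most $C_1j$.

Repair the blocks in this order, obtaining $\sigma=\sigma^{(0)},\dots,\sigma^{(m)}$. The first block has at most $(2\ell+1)^d$ possible positions. Given that block, the first $j$ blocks are specified by a walk of $C_1j$ steps with marked times, so they have at most $C_0^j$ possibilities, where $C_0=(2\cdot3^d)^{C_1}$. By (10),

$$\sum_{\sigma\text{ dirty}:\ \sigma^{(j)}=\zeta}\mu(\sigma)\le(2\ell+1)^d(C_0\lambda)^j\mu(\zeta).\tag{11}$$

Multiply the inequality

$$f(\sigma)\le2f(\sigma^{(m)})+2m\sum_{j<m}\big(h(\sigma^{(j+1)})-h(\sigma^{(j)})\big)^2$$

by $\mu(\sigma)$ and sum over dirty $\sigma$. By (11) and $\mu(f)=1$, the first term contributes at most $2(2\ell+1)^d(C_0\lambda)^m$. By (11) again, the second contributes at most

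$$2m^2(2\ell+1)^d\sum_i\ \sum_{\zeta=\zeta'\text{ off }Q_i}\mu(\zeta)\big(h(\zeta')-h(\zeta)\big)^2,$$

where $i$ ranges over the blocks within distance $\ell$ of the block of $x$.

Configurations which agree off $Q_i$ are bounded in number, are joined by at most $(3r)^d$ single-site changes, and have probabilities within a factor $Ce^{C\beta b}$ of each other. Each inner sum is therefore at most $Ce^{C\beta b}\mu(\Gamma_x)$. ∎

### End of the proof

Lemmas 2–4 and (7), together with $N\le e^\ell$ and $m\ge c\ell$, give

$$\operatorname{Ent}(\nu)\le\mathsf K\,\mathcal E(\sqrt f)+\exp\big(C\ell+\beta B\sqrt\ell-c\beta\ell\big).$$

The last term is at most $1/16$ when $N\ge N_0$ and $\beta\ge\beta_0$.

Let $\nu_t=f_t\mu$ be the law of the process. The inequality $(v-w)\log(v/w)\ge4(\sqrt v-\sqrt w)^2$ yields

$$\frac d{dt}\operatorname{Ent}(\nu_t)\le-4\,\mathcal E(\sqrt{f_t})\le-\frac4{\mathsf K}\Big(\operatorname{Ent}(\nu_t)-\frac1{16}\Big).$$

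For any start, $\operatorname{Ent}(\nu_0)\le N(\beta b+C)$. The entropy is thus at most $1/8$ by time $\mathsf K\log(16N(\beta b+C))$. Pinsker's inequality gives (6). ∎

## Appendix B. Proof of theorem 3.

Here $R=1$, and we extend $F$ linearly to real-valued configurations. Let $\Lambda$ be a square of even side $w$, and let $\partial\Lambda$ be the ring of sites at distance one from it.

Consider the walk with steps $e_1$ and $e_2$, of probabilities $1/3$ and $2/3$. Let $G(x)$ be its expected number of visits to $\partial\Lambda$ when started at $x$. The expected time in any row or column is at most $3$, so $G\le12$. Conditioning on the first step gives
$$\langle G,\varphi_1(\cdot-x)\rangle=3\cdot1_{\partial\Lambda}(x).$$

Put $Y^\circ=\frac12F(1_\Lambda)-AG$, with $A$ a large constant, and fix a small $\delta>0$. Given the scene, the event

$$|Y-Y^\circ|\le\delta\quad\text{on }\overline{\Lambda\cup\partial\Lambda}$$

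has probability at least $e^{-Cw^2}$. These events are independent for squares whose pixel sets are disjoint. If $w$ is a small enough multiple of $\sqrt{\log N}$, one of them occurs with probability tending to one. Fix such a square.

For large $A$, removing an object from the ring always lowers the energy. With the ring empty and the exterior fixed, the energy of the configuration $\xi$ in $\Lambda$ is

$$\text{const}+\tfrac12\big\|F(\xi-\tfrac121_\Lambda)\big\|^2-\langle Y-Y^\circ,F(\xi)\rangle.$$

Let $q$ be the number of pixels $y$ such that $\xi$ is not constant on $\Lambda\cap\{y,y-e_1,y-e_2\}$. An intersection with at least two sites contains $y$. Inspecting the coefficients $3,-1,-2$ shows that the squared norm exceeds its value at either constant configuration by at least $q$. The last term has modulus at most $3\delta(q+4w)$.

If $|\xi|=w^2/2$, the edge-isoperimetric inequality in the square gives $q\ge cw$. For small $\delta$, the energy then exceeds that of both constant configurations by $cw$. Hence

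$$\mu_\beta\big(|\sigma_\Lambda|=w^2/2\big)\le2^{(w+2)^2}e^{-c\beta w}\min_{a=0,1}\mu_\beta(\sigma_\Lambda\equiv a).$$

The indicator of $\{|\sigma_\Lambda|>w^2/2\}$ has Dirichlet form at most $w^2$ times the left side. Its variance is at least half the minimum on the right. For $\beta\ge Cw$, the spectral gap is therefore at most $e^{-c\beta w}$. The mixing time is at least $\log2$ divided by the gap [19]. ∎

## Appendix C. Proof of theorem 4.

Fix a global minimizer $\hat\sigma$. It has no error in any reliable block. If $\zeta$ differs from $\hat\sigma$ in $j$ reliable blocks, repairing a separated subfamily shows that

$$X(\zeta)\ge\alpha j/4^d.\tag{12}$$

Put $c_1=\alpha/(2(4r)^d)$ and $L'=(2R+1)^dL$. Since $z=1$, the measure $\mu_\beta$ is proportional to $e^{-\beta X}$.

**Lemma 5.** *If $s$ is small enough and $\beta$ large enough in terms of $\varepsilon$, every nonempty connected set $U$ with $|U|\le L'$ satisfies*
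$$\mu_\beta(\sigma=\hat\sigma\text{ on }U)\ge\tfrac13N^{-\varepsilon}.$$

**Proof.** Let $\mathcal Z$ be the set of $\zeta$ such that every component of $D(\zeta,\hat\sigma)$ meets $U$. Split the components of an arbitrary configuration according to whether they meet $U$. Additivity gives

$$\mu_\beta(\sigma=\hat\sigma\text{ on }U)^{-1}\le\sum_{\zeta\in\mathcal Z}e^{-\beta X(\zeta)}.\tag{13}$$

For $\zeta\in\mathcal Z$, put $m=|D(\zeta,\hat\sigma)|$. The set $K=U\cup D(\zeta,\hat\sigma)$ is connected.

*Terms with $m\ge4r^dL'$.* The set $K$ meets $j\ge m/r^d\ge4L'$ blocks. At most $j/4$ of them meet $U$, and at most $j/4$ are unreliable. So (12) gives $X(\zeta)\ge c_1m$. There are at most $C^m$ such configurations, and for large $\beta$ these terms total at most $1$.

*Terms with $m<4r^dL'$.* Now $|K|\le C\ell$. We first bound the residual $Y-F(\hat\sigma)$ on $\bar K$.

Let $A$ be the union of the components of $D(\hat\sigma,\sigma^*)$ that come within distance $R$ of $K$. The set $K\cup A$ is connected, and $A$ lies in unreliable blocks. If $K\cup A$ meets $j\ge\ell$ blocks, then $j\le|K|+\theta j$. In all cases, therefore, $|K\cup A|\le C\ell$.

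Let $\hat g=F(\hat\sigma_A\sigma^*)-F(\sigma^*)$. Minimality gives $\frac12\|\hat g\|^2\le s\langle W,\hat g\rangle$. By (5), $\|\hat g\|^2\le Cs^2\ell$. On $\bar K$ the residual equals $sW-\hat g$, so its squared norm there is also at most $Cs^2\ell$.

The function $g=F(\zeta)-F(\hat\sigma)$ is supported in $\bar K$. Thus

$$X(\zeta)=\tfrac12\|g\|^2-\langle Y-F(\hat\sigma),g\rangle\ge\tfrac14\kappa^2k(g)-Cs^2\ell.\tag{14}$$

By (1), $g$ determines $\zeta$, so it suffices to count the functions $g$. Fix $y_0\in U$. Following a tour of $K$, list the support of $g$ as $y_1,\dots,y_k$ with $\sum_i|y_i-y_{i-1}|\le C\ell$. For every $t>0$, the number of possibilities is then at most

$$e^{Ct\ell}A_t^k,\qquad A_t=C\sum_{v\in\mathbb Z^d}e^{-t|v|}.$$

Choose $\beta'$ with $A_te^{-\beta'\kappa^2/4}\le1/2$. Since $X\ge0$, we have $e^{-\beta X}\le e^{-\beta'X}$ for $\beta\ge\beta'$. By (14), these terms total at most $2\exp(Ct\ell+C\beta's^2\ell)$.

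Choose first $t$, then $\beta'$, and then the bound on $s$, so that this is at most $2N^\varepsilon$. The lemma follows from (13). ∎

Now fix $\rho$ and draw $\sigma$ from $\mu_\beta$. Let $K$ range over the components of $D(\rho,\hat\sigma)\cup D(\sigma,\hat\sigma)$. Each component of $D(\rho,\sigma)$ lies in one of them. The optimality of $\diamond$ therefore gives

$$X(\rho)-X(\rho\diamond\sigma)\ge\sum_K\big(X(\rho_K\hat\sigma)-X(\sigma_K\hat\sigma)\big)_+.\tag{15}$$

Call $K$ *successful* if $X(\sigma_K\hat\sigma)\le\frac12X(\rho_K\hat\sigma)$. We show that each component $A$ of $D(\rho,\hat\sigma)$ lies in a successful $K$ with probability at least $\frac13N^{-\varepsilon}$.

Suppose $|A|\le L$. Apply Lemma 5 to the set of sites within distance $R$ of $A$. If $\sigma=\hat\sigma$ there, then $K=A$ is successful.

Suppose $|A|>L$. The component $K\supset A$ meets at least $|K|/(2r^d)$ reliable blocks. In each of them, $\rho_K\hat\sigma$ or $\sigma_K\hat\sigma$ differs from $\hat\sigma$. By (12),

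$$X(\rho_K\hat\sigma)+X(\sigma_K\hat\sigma)\ge c_1|K|.$$

So $K$ is successful unless $X(\sigma_K\hat\sigma)>c_1|K|/3$.

For a prescribed $K$ and prescribed values of $\sigma$ on it, resetting $\sigma$ to $\hat\sigma$ on $K$ is injective and lowers the energy by $X(\sigma_K\hat\sigma)$. The probability of that prescription is therefore at most $e^{-\beta X(\sigma_K\hat\sigma)}$. Hence the probability of failure is at most

$$\sum_{j>L}NC^je^{-\beta c_1j/3},$$

which is at most $1/2$ for large $\beta$, because $L\ge\log N$.

Finally, $X(\rho)=\sum_AX(\rho_A\hat\sigma)$, and all the terms are nonnegative. Taking expectations in (15), we obtain an expected decrease of at least $\frac16N^{-\varepsilon}X(\rho)$. ∎
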